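# Extending Lipschitz Monotone Operators from the Feasible Set of a Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract—Inertial extragradient methods evaluate the operator of a variational inequality outside the feasible set. We determine when a monotone operator on a closed convex set $C\subset\mathbb R^m$ has a monotone Lipschitz extension to $\mathbb R^m$. The criterion is one inequality on $m+2$ points. It gives the best Lipschitz constant within a factor $500\sqrt m$, and it has a version for every concave modulus of continuity. On an arbitrary subset of a Hilbert space, the same inequality for all finite families characterizes, within a factor $22$, monotone extensions whose Lipschitz bound is required only for pairs with one point in the subset. If $m\ge2$ and $C\ne\mathbb R^m$ has interior points, some Lipschitz monotone operator on $C$ fails the criterion. On a ball, the best Hölder exponent that can then be guaranteed is exactly $1/2$. Finally, we solve a family of three-point extension problems exactly. The answer is transcendental, so for $m\ge 2$ no finite system of polynomial or semidefinite conditions describes interpolation by monotone $1$-Lipschitz operators.**

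Index Terms—**Variational inequality problem, Inertial-type algorithm, Monotone operator, Lipschitz extension, Finiteness principle, Operator interpolation.**

## I. Introduction

Let $C\subset\mathbb R^m$ be nonempty, closed and convex, and let $F:C\to\mathbb R^m$. The variational inequality problem asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in C.\tag{1}$$

In many equilibrium models $F$ has a meaning only on $C$, for instance only for nonnegative flows [2]. This is harmless for Korpelevich's extragradient method [3], whose iterates are all feasible. Guo and Zhao [1] add an inertial step in the manner of [4]:

$$w_n=x_n+a_n(x_n-x_{n-1}),\quad y_n=P_C(w_n-\lambda_nF(w_n)),\quad x_{n+1}=P_C(w_n-\lambda_nF(y_n)).$$

They place their hypotheses on $C$ alone, but $w_n$ need not belong to $C$. Their argument uses only a Lipschitz estimate at $w_n$, which $F\circ P_C$ would supply. Other inertial schemes, such as the reflected gradient method [5], also use monotonicity at the extrapolated point. It is therefore customary to assume that $F$ is monotone and Lipschitz on the whole space. This raises a basic question.

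*Which operators on $C$ are restrictions of monotone Lipschitz operators on $\mathbb R^m$, and with what constant?*

Each property alone can be extended, by the theorems of Kirszbraun [6] and Minty [7]. For gradients of convex functions the joint problem is solved by a two-point condition involving function values [8], [9], and that condition is not automatic on a convex domain [10]. General monotone operators have no function values to work with.

The same problem arises, for finite sets, in computer-assisted worst-case analysis of the extragradient method [12]. Ryu, Taylor, Bergeling and Giselsson [11] showed with three points that the two pairwise inequalities do not guarantee an extension. Rubbens, Hendrickx and Taylor [13] obtained stronger necessary conditions by requiring extension to one further point. To our knowledge, neither a criterion on convex sets nor an answer to whether exact algebraic interpolation conditions exist has been given.

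We answer both questions. For points $x,x_1,\dots,x_k$ and weights $p_i\ge0$ with sum $1$, write

$$\bar x=\sum_ip_i(x_i-x),\quad \bar u=\sum_ip_i\big(F(x_i)-F(x)\big),\quad e=\sum_ip_i\langle F(x_i)-F(x),x_i-x\rangle.\tag{2}$$

For a monotone $F$ on $C$, let $M(F)\in[0,\infty]$ be the least $M$ such that

$$\|\bar u\|\le M\|\bar x\|+2\sqrt{Me}\tag{3}$$

for all such families in $C$ with $k\le m+1$. Let $\Lambda(F)$ be the infimum of the Lipschitz constants of the monotone extensions of $F$ to $\mathbb R^m$. Our main result, Theorem 3.2, gives

$$M(F)\le\Lambda(F)\le500\sqrt m\,M(F).$$

Thus extendability from a convex set can be tested on $m+2$ points at a time. Statements of this kind are called finiteness principles in the theory of Whitney extensions [18]. We apply the criterion to continuous and Hölder extensions, and show that it is a real restriction on every proper feasible set with interior when $m\ge2$. We then prove that exact algebraic interpolation conditions do not exist, already for three points in the plane.

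Several ingredients are borrowed. Inequality (3) is related to Bruck's almost-affinity of nonexpansive maps [14] and to the transportation formula for enlargements [15]. Its necessity is a one-point extension argument, as in [13]. The Gaussian lifting in Theorem 3.2 is that of Kovalev and Onninen [16]. The construction in Theorem 4.2 was suggested by Michell's optimal trusses [17]. Our results concern monotone operators and do not cover the larger pseudomonotone class of [1].

Section II collects notation and known facts. Section III proves the extension theorems. Section IV gives two examples that show their limits, and Section V concludes.

## II. Preliminaries

Throughout, $H$ is a real Hilbert space. For a nonempty set $E\subset H$ and $F:E\to H$, put

$$D(x,y)=\langle F(x)-F(y),x-y\rangle .$$

*Definition 2.1:*

(1) $F$ is monotone if $D\ge0$, and $\mu$-strongly monotone if $D(x,y)\ge\mu\|x-y\|^2$ for all $x,y\in E$.

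(2) A pair $x,y\in E$ is tight if $D(x,y)=0$.

(3) A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. An operator $G$ has modulus $\omega$ if $\|G(z)-G(z')\|\le\omega(\|z-z'\|)$ for all $z,z'$.

For a modulus, $\omega(r)/r$ is nonincreasing. Hence $\omega(sr)\le s\,\omega(r)$ for $s\ge1$.

*Lemma 2.1:* [7] Every monotone subset of $H\times H$ is contained in a maximal monotone set. For any $\lambda>0$, a monotone set $\Gamma$ is maximal if and only if $\{z+\lambda u:(z,u)\in\Gamma\}=H$.

*Lemma 2.2:* [6] Every nonexpansive map from a subset of $\mathbb R^m$ to $\mathbb R^m$ has a nonexpansive extension to $\mathbb R^m$.

The next identity follows by expanding both sides.

*Lemma 2.3:* Let $q_i\ge0$ have sum $1$, and let $y=\sum q_iy_i$ and $v=\sum q_iv_i$. For all $z,u\in H$,

$$\sum_iq_i\langle u-v_i,z-y_i\rangle=\langle u-v,z-y\rangle+\frac12\sum_{i,j}q_iq_j\langle v_i-v_j,y_i-y_j\rangle .$$

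We also use the minimax theorem, Helly's theorem, and the fact that a monotone map $\mathbb R^m\to\mathbb R^m$ is continuous almost everywhere [19, Ch. 12].

## III. Main results

Let $F:E\to H$ be monotone and let $\omega$ be a modulus.

**Condition 1:** For all $x,x_1,\dots,x_k\in E$, all weights $p_i\ge0$ with sum $1$, and all $r>0$, the quantities (2) satisfy

$$\|\bar u\|\le\omega(r)+\frac{\omega(r)}r\|\bar x\|+\frac er.\tag{4}$$

When $H=\mathbb R^m$, we require this only for $k\le m+1$.

*Remark 1:* For $\omega(r)=Mr$, minimizing over $r$ shows that (4) is (3).

The first lemma corrects the value $F(x)$ so that it can be used at a nearby point $x+n$.

*Lemma 3.1:* Assume Condition 1. For every $x\in E$ and $n\in H$ there is $a\in H$ with $\|a\|\le\omega(\|n\|)$ such that

$$\langle F(y)-F(x),n\rangle+\langle a,y-x\rangle\le\tfrac12D(x,y)+2\|n\|\,\omega(\|n\|),\qquad\forall y\in E.\tag{5}$$

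*Proof:* For $n=0$ take $a=0$. Otherwise let $t=\|n\|$, and let $B$ be the closed ball of radius $\omega(t)$ about the origin. Fix $x_1,\dots,x_k$ as in Condition 1. Apply (4) with $r=2t$ and multiply by $t$. Since $\omega(2t)\le2\omega(t)$,

$$t\|\bar u\|\le2t\omega(t)+\omega(t)\|\bar x\|+\frac e2 .$$

Hence, for all weights $p$,

$$\min_{a\in B}\Big[\langle\bar u,n\rangle+\langle a,\bar x\rangle-\frac e2\Big]\le2t\omega(t).$$

The bracket is affine in $a$ and in $p$. By the minimax theorem, one point $a\in B$ satisfies (5) for $y=x_1,\dots,x_k$.

For each $y$, the points of $B$ satisfying (5) form a convex, weakly compact set. We have shown that any $k$ of these sets meet. Therefore all of them meet, by Helly's theorem if $H=\mathbb R^m$ and by weak compactness otherwise. ■

The second lemma turns approximately monotone data into a monotone set. It is close to known facts on enlargements [15], and we include a direct proof.

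*Lemma 3.2:* Let $(z_j,v_j,\varepsilon_j)_{j\in J}$ be a family in $H\times H\times[0,\infty)$ with

$$\langle v_j-v_l,z_j-z_l\rangle\ge-\varepsilon_j-\varepsilon_l,\qquad\forall j,l\in J.$$

Then there is a maximal monotone set $\Gamma\subset H\times H$ such that

$$\langle u-v_j,z-z_j\rangle\ge-\varepsilon_j,\qquad\forall(z,u)\in\Gamma,\ j\in J.\tag{6}$$

*Proof:* Choose pairwise orthogonal vectors $s_j\in\ell_2(J)$ with $\|s_j\|^2=\varepsilon_j$. The pairs $((z_j,s_j),(v_j,s_j))$ form a monotone set over $H\oplus\ell_2(J)$. Let $\hat\Gamma$ be a maximal monotone set containing them. Define $\Gamma$ as the set of $(z,u)$ such that $((z,\zeta),(u,-\zeta))\in\hat\Gamma$ for some $\zeta$.

Two elements of $\Gamma$ satisfy $\langle u-u',z-z'\rangle\ge\|\zeta-\zeta'\|^2\ge0$. By Lemma 2.1 for $\hat\Gamma$, every vector of $H$ equals $z+u$ for some $(z,u)\in\Gamma$. So $\Gamma$ is maximal monotone. Finally,

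$$\langle u-v_j,z-z_j\rangle\ge\langle\zeta+s_j,\zeta-s_j\rangle=\|\zeta\|^2-\varepsilon_j,$$

which gives (6). ■

We can now prove a dimension-free theorem for arbitrary sets. It controls the pairs that have one point in $E$, such as the pair $(w_n,y_n)$ in the inertial step.

*Theorem 3.1:* Let $E\subset H$ be nonempty, $F:E\to H$ monotone, and $\omega$ a modulus. For $K\ge1$, consider monotone operators $G:H\to H$ with

$$\|G(z)-F(x)\|\le K\omega(\|z-x\|),\qquad\forall z\in H,\ x\in E.\tag{7}$$

Every such $G$ extends $F$.

(1) If such an operator exists with $K=1$, then Condition 1 holds.

(2) If Condition 1 holds, then such an operator exists with $K=22$.

*Proof:* (1) After translations, we may assume $x=0$ and $F(x)=0$. For every $z$,

$$0\le\sum_ip_i\langle G(z)-F(x_i),z-x_i\rangle=\langle G(z),z-\bar x\rangle-\langle\bar u,z\rangle+e .$$

If $\bar u\ne0$, the choice $z=r\bar u/\|\bar u\|$ gives

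$$r\|\bar u\|\le\|G(z)\|(r+\|\bar x\|)+e.\tag{8}$$

Since $\|G(z)\|\le\omega(r)$, this implies (4).

(2) For $j=(x,n)\in E\times H$, take $a$ from Lemma 3.1 and set

$$z_j=x+n,\qquad v_j=F(x)+a,\qquad\varepsilon_j=4t\omega(t),\qquad t=\|n\|.$$

Let $l=(x',n')$ be a second index, with corresponding $a'$ and $t'$. Then

$$\begin{aligned}\langle v_j-v_l,z_j-z_l\rangle={}&\big[\tfrac12D(x,x')+\langle F(x)-F(x'),n\rangle+\langle a,x-x'\rangle\big]\\&+\big[\tfrac12D(x,x')+\langle F(x')-F(x),n'\rangle+\langle a',x'-x\rangle\big]\\&+\langle a-a',n-n'\rangle .\end{aligned}$$

By (5), the two brackets are at least $-2t\omega(t)$ and $-2t'\omega(t')$. Since $\omega$ is nondecreasing, the last term is at least

$$-(\omega(t)+\omega(t'))(t+t')\ge-2t\omega(t)-2t'\omega(t').$$

So Lemma 3.2 applies and gives a set $\Gamma$.

Let $(z,u)\in\Gamma$, $x\in E$ and $r>\|z-x\|$, and suppose $h=u-F(x)\neq0$. Apply (6) to the index $(x,n)$ with $n=2rh/\|h\|$:

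$$-8r\omega(2r)\le\langle h-a,z-x-n\rangle\le-r\|h\|+3r\omega(2r).$$

Thus $\|h\|\le11\omega(2r)\le22\omega(r)$. Letting $r$ decrease to $\|z-x\|$, we get

$$\|u-F(x)\|\le22\,\omega(\|z-x\|),\qquad\forall(z,u)\in\Gamma,\ x\in E.\tag{9}$$

It remains to show that $\Gamma$ has full domain. Fix $z\in H$ and $(z',u')\in\Gamma$. By Lemma 2.1, write $z=z_\lambda+\lambda u_\lambda$ with $(z_\lambda,u_\lambda)\in\Gamma$. Monotonicity gives $\|z_\lambda-z'\|\le\|z-z'-\lambda u'\|$. So $z_\lambda$ is bounded as $\lambda\downarrow0$, and $u_\lambda$ is bounded by (9). Hence $z_\lambda\to z$, and maximality gives $(z,u)\in\Gamma$ for every weak cluster point $u$ of $u_\lambda$.

Any selection $G$ of $\Gamma$ now satisfies (7) with $K=22$. ■

The operator just constructed may be discontinuous away from $E$. When the set is convex, we can smooth it without changing it on the set and without losing monotonicity.

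*Theorem 3.2:* Let $C\subset\mathbb R^m$ be nonempty, closed and convex, $F:C\to\mathbb R^m$ monotone, and $\omega$ a modulus.

(1) If $F$ has a monotone extension to $\mathbb R^m$ with modulus $\omega$, then Condition 1 holds.

(2) If Condition 1 holds, then $F$ has a monotone extension to $\mathbb R^m$ with modulus $500\sqrt m\,\omega$.

In particular, $M(F)\le\Lambda(F)\le500\sqrt m\,M(F)$.

*Proof:* Part (1) follows from Theorem 3.1. For (2), take $G$ from Theorem 3.1(2). It is measurable and grows at most linearly. Let $\eta$ be a centered Gaussian vector with covariance $I/m$, so that $\mathbb E\|\eta\|^2=1$ and $\mathbb E\|\eta\|^4\le3$. For $t\ge0$ define

$$U(z,t)=\mathbb E\,G(z+t\eta),\qquad g(z,t)=\mathbb E\langle G(z+t\eta),\eta\rangle .$$

Since $\mathbb E\eta=0$ and $G$ is monotone, $g\ge0$. Let $d(z)$ be the distance from $z$ to $C$. Put $\nu(z)=(z-P_Cz)/d(z)$ outside $C$ and $\nu(z)=0$ on $C$. Define

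$$\tilde F(z)=U(z,d(z))+g(z,d(z))\,\nu(z).$$

Clearly $\tilde F=F$ on $C$.

*Monotonicity.* Fix $z,z'$, and let $U,g,\nu,d$ and $U',g',\nu',d'$ be the corresponding values. Compare $G$ at $z+d\eta$ and $z'+d'\eta$, and take expectations:

$$\langle U-U',z-z'\rangle+(g-g')(d-d')\ge0 .$$

The distance to $C$ is convex and $\nu$ is a subgradient of it. Thus $\langle\nu,z-z'\rangle\ge d-d'$ and $\langle\nu',z'-z\rangle\ge d'-d$. Multiplying by $g\ge0$ and $g'\ge0$ and adding, we obtain

$$\langle g\nu-g'\nu',z-z'\rangle\ge(g-g')(d-d').$$

Therefore $\tilde F$ is monotone.

*Local estimates.* Fix $z\notin C$. Put $d=d(z)$, $A=22\omega(d)$ and $h=G(z+d\eta)-F(P_Cz)$. By (7), $\|h\|\le A(1+\|\eta\|)$. Hence

$$(\mathbb E\|h\|^2)^{1/2}\le2A,\qquad(\mathbb E\langle h,\eta\rangle^2)^{1/2}\le3A,\qquad0\le g(z,d)\le2A .$$

It follows that

$$\|\tilde F(z)-F(P_Cz)\|\le88\,\omega(d(z)),\tag{10}$$

and this is also true on $C$.

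For $t>0$, the functions $U$ and $g$ are smooth, and we can differentiate them by differentiating the Gaussian density. Consider a direction $(\xi,\theta)$ with $\|\xi\|\le1$ and $|\theta|\le1$. The logarithmic derivative of the density at $(z,d)$ is

$$S=\frac md\big(\langle\eta,\xi\rangle+\theta(\|\eta\|^2-1)\big),\qquad\mathbb ES=0,\qquad\mathbb ES^2\le\frac{3m}{d^2}.$$

Subtracting a constant vector from $G$ does not change the derivatives. They are therefore

$$\dot U=\mathbb E[hS],\qquad\dot g=\mathbb E[\langle h,\eta\rangle S]-\frac1d\,\mathbb E\langle h,\xi+\theta\eta\rangle .$$

By the Cauchy–Schwarz inequality,

$$\|\dot U\|\le\frac{2\sqrt{3m}\,A}d,\qquad|\dot g|\le\frac{(3\sqrt{3m}+4)A}d .$$

The distance function and $I-P_C$ are nonexpansive. So the local Lipschitz constant of $\nu$ at $z$ is at most $1/d$, and that of $\tilde F$ is at most

$$(5\sqrt{3m}+6)\frac Ad\le330\sqrt m\,\frac{\omega(d)}d.\tag{11}$$

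*Global estimate.* Let $r=\|z-z'\|>0$. If $d(z)\ge2r$, the segment $[z,z']$ stays at distance at least $r$ from $C$. Then (11) gives $\|\tilde F(z)-\tilde F(z')\|\le330\sqrt m\,\omega(r)$.

Otherwise $d(z)<2r$ and $d(z')<3r$. By (10), and by (7) for the pair $P_Cz,P_Cz'$,

$$\|\tilde F(z)-\tilde F(z')\|\le88\omega(2r)+22\omega(r)+88\omega(3r)\le462\,\omega(r).$$

This proves (2). The last assertion follows from Remark 1. ■

*Corollary 3.1:* Let $C\subset\mathbb R^m$ be nonempty, closed and convex. Suppose the restriction of $F:C\to\mathbb R^m$ to each set of at most $m+2$ points has a monotone $L$-Lipschitz extension to $\mathbb R^m$. Then $F$ has a monotone $500\sqrt m\,L$-Lipschitz extension to $\mathbb R^m$.

*Proof:* The operator $F$ is monotone, and each instance of Condition 1 involves at most $m+2$ points. Apply Theorem 3.1(1) to these points, and then Theorem 3.2(2). ■

We next apply the criterion to continuous and Hölder extensions.

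*Theorem 3.3:* Let $C\subset\mathbb R^m$ be nonempty, compact and convex, and let $F:C\to\mathbb R^m$ be continuous and monotone. Then $F$ has a continuous monotone extension to $\mathbb R^m$ if and only if $F$ is affine on the segment joining each tight pair.

*Proof:* Let $G$ be such an extension and let $y_1,y_2$ be tight. Take a convex combination $(y,v)$ of the pairs $(y_i,F(y_i))$. Lemma 2.3 gives $\langle G(z)-v,z-y\rangle\ge0$ for every $z$. Put $z=y+s\xi$ and let $s\downarrow0$. Since $\xi$ is arbitrary, $G(y)=v$. Thus $F$ is affine on $[y_1,y_2]$.

Conversely, assume the condition on segments. We first show that in (2),

$$\bar x=0\ \text{ and }\ e=0\quad\Longrightarrow\quad\bar u=0.\tag{12}$$

Discard the zero weights. Lemma 2.3 with $(z,u)=(x,F(x))$ gives

$$e=\langle\bar u,\bar x\rangle+\tfrac12\sum_{i,j}p_ip_jD(x_i,x_j).$$

So all pairs $x_i,x_j$ are tight.

Suppose $F$ preserves convex combinations of $x_1,\dots,x_j$, and let $y$ be such a combination. Lemma 2.3 with $(z,u)=(x_{j+1},F(x_{j+1}))$ shows that $y,x_{j+1}$ is tight. Hence $F$ is affine on $[y,x_{j+1}]$. By induction, $F(\sum p_ix_i)=\sum p_iF(x_i)$. Since $\sum p_ix_i=x$, this proves (12).

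The families with $k=m+1$ form a compact set on which $\bar x,\bar u,e$ are continuous. Taking the maximum over this set, define

$$\omega_1(r)=\max\Big(\|\bar u\|-\frac{\|\bar x\|}{\sqrt r}-\frac er\Big)_+ .$$

This function is bounded and nondecreasing. By (12) and compactness, it tends to $0$ as $r\downarrow0$. Let $\omega(r)$ be its least concave majorant plus $\sqrt r$. Then $\omega$ is a modulus and Condition 1 holds, so Theorem 3.2 applies. ■

*Remark 2:* Convexity cannot be dropped from Theorem 3.2. Let $b_1,b_2,b_3$ be an orthonormal basis of $\mathbb R^3$, and put $F(\pm b_1)=b_3$ and $F(\pm b_2)=-b_3$. All pairs are tight, and (3) holds with $M=2$. By the first paragraph of the preceding proof, a continuous monotone extension would have to take both values $\pm b_3$ at the origin.

*Theorem 3.4:* Let $C\subset\mathbb R^m$ be a nonempty intersection of closed balls of radius $R$. Every monotone $L$-Lipschitz operator $F:C\to\mathbb R^m$ has a monotone extension to $\mathbb R^m$ with modulus $r\mapsto4000L\sqrt{mRr}$.

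*Proof:* We check Condition 1 with $\omega(r)=8L\sqrt{Rr}$. Assume $x=0$, $F(x)=0$ and $\bar u\ne0$. Put

$$s^2=\sum p_i\|x_i\|^2\le4R^2,\qquad\rho=\max\{2r,\|\bar x\|\}.$$

Since $\sqrt\rho\le\sqrt{2r}\,(1+\|\bar x\|/r)$, it suffices to prove

$$\|\bar u\|\le5L\sqrt{R\rho}+\frac er.\tag{13}$$

If $s^2\le8R\rho$, this follows from $\|\bar u\|\le Ls$.

Suppose $s^2>8R\rho$, so that $\rho<R/2$. Give weight $1/2$ to the origin and weight $p_i/2$ to $x_i$. This distribution has mean $\bar x/2$ and variance at least $s^2/4$. If a ball of radius $R$ with center $c$ contains $C$, then

$$\|\bar x/2-c\|\le\sqrt{R^2-s^2/4}\le R-\frac{s^2}{8R}<R-\rho .$$

Hence $z=\bar x/2+\rho\bar u/\|\bar u\|$ belongs to $C$, and $\|z\|\le3\rho/2$. By monotonicity,

$$\begin{aligned}0&\le\langle F(z),z\rangle+\sum_ip_i\langle F(z)-F(x_i),z-x_i\rangle\\&=\langle F(z),2z-\bar x\rangle-\langle\bar u,z\rangle+e\\&\le3L\rho^2-\frac\rho2\|\bar u\|+e .\end{aligned}$$

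Thus $\|\bar u\|\le6L\rho+2e/\rho$. This implies (13), because $2r\le\rho<R/2$. ■

## IV. Examples

**Example 1.** Let $m\ge2$, and denote the first two coordinates by $(s,y)$. On the half-space $y\ge0$, put $\rho=\sqrt{s^2+y^2}$ and

$$F_0=\Big(\frac{sy}\rho,\ -\frac{(\rho-y)^2}\rho,\ 0,\dots,0\Big),$$

with $F_0=0$ where $\rho=0$. Write $\sigma=s/\rho$ and $q=y/\rho\in[0,1]$. The nonzero block of the Jacobian is

$$\begin{pmatrix}q^3&\sigma^3\\-\sigma^3&(1-q)^2(2+q)\end{pmatrix}.$$

Its diagonal entries lie in $[0,2]$, and its off-diagonal part is skew with norm at most $1$. So $F_0$ is monotone and $3$-Lipschitz on the half-space.

On the boundary, $F_0=(0,-|s|,0,\dots,0)$. A kink along a tight segment is also the obstruction in the three-point example of [11]. Here it is realized by an operator on a whole half-space.

*Theorem 4.1:* Let $m\ge2$, and let $C\ne\mathbb R^m$ be closed and convex with nonempty interior.

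(1) Some monotone Lipschitz operator on $C$ has no monotone extension to $\mathbb R^m$ that is locally Hölder continuous with an exponent greater than $1/2$. In particular, the exponent in Theorem 3.4 is optimal for such sets.

(2) If $0<\mu\le L/2$, the supremum of $\Lambda(F)$ over all $\mu$-strongly monotone $L$-Lipschitz operators on $C$ lies between $L^2/(144\mu)$ and $L^2/\mu$.

(3) If $C$ is compact, all continuous monotone operators on $C$ have continuous monotone extensions to $\mathbb R^m$ if and only if $C$ is strictly convex.

*Proof:* Take an interior point of $C$ and a nearest boundary point, and let $R$ be the distance between them. Choose coordinates with the boundary point at the origin and the interior point at $(0,R,0,\dots,0)$. Then $C$ contains the ball of radius $R$ about the interior point, and $C\subset\{y\ge0\}$.

For $0<\ell\le R$, the points $x_\pm=(\pm\ell,\ell^2/R,0,\dots,0)$ belong to $C$. Use them in (2), with $x=0$ and equal weights. A direct computation gives $\langle F_0(x_\pm),x_\pm\rangle=2(1-q)\ell^4/R^2$. Hence, for $F=\mu I+bF_0$ with $\mu\ge0$ and $b>0$, as $\ell\to0$,

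$$\|\bar x\|=\ell^2/R,\qquad\|\bar u\|=b\ell+O(\ell^2),\qquad e=\mu\ell^2+O(\ell^4).\tag{14}$$

(1) Take $\mu=0$ and $b=1$, and let $G$ be any monotone extension. Apply (8) with $r=\ell^2$. It gives a point $z$ with $\|z\|=\ell^2$ and

$$(1+1/R)\|G(z)\|\ge\ell-O(\ell^2).$$

Since $G(0)=0$, this excludes every exponent greater than $1/2$.

(2) Take $b=(L-\mu)/3\ge L/6$. Then $F$ is $\mu$-strongly monotone and $L$-Lipschitz. Substituting (14) in (3) and letting $\ell\to0$ gives $b\le2\sqrt{\mu M(F)}$. Hence $\Lambda(F)\ge L^2/(144\mu)$.

The upper bound is standard. For any operator in the class, $I-2\mu L^{-2}F$ is nonexpansive. If $T$ extends it by Lemma 2.2, then $L^2(I-T)/(2\mu)$ is a monotone $L^2/\mu$-Lipschitz extension of $F$.

(3) If $C$ is strictly convex, the open segment joining two distinct points lies in the interior. For a tight pair, the first paragraph of the proof of Theorem 3.3 applies to $F$ itself and shows that $F$ is affine on the segment. Theorem 3.3 then gives the extension.

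If $C$ is not strictly convex, its boundary contains a segment. Put the origin at the midpoint and the $s$-axis along the segment, with $C\subset\{y\ge0\}$. The endpoints are tight for $F_0$, but $F_0$ is not affine between them. By Theorem 3.3, it has no continuous monotone extension. ■

**Example 2.** Identify $\mathbb R^2$ with $\mathbb C$. For $0<t\le\pi/4$ and $\beta\ge0$, prescribe

$$F(0)=0,\qquad F(b_\pm)=\beta e^{\pm it},\qquad\text{where }b_\pm=\pm ie^{\pm it}.\tag{15}$$

These data satisfy the pairwise monotonicity and $1$-Lipschitz inequalities exactly when $\beta\le1$. The true threshold is different.

*Theorem 4.2:* Let $m\ge2$.

(1) The data (15), placed in a plane through the origin of $\mathbb R^m$, have a monotone $1$-Lipschitz extension to $\mathbb R^m$ if and only if $\beta\le\tanh t$.

(2) The set of all $(x_i,u_i)_{i=1}^3\in(\mathbb R^m)^6$ for which some monotone $1$-Lipschitz operator on $\mathbb R^m$ maps each $x_i$ to $u_i$ is not semialgebraic.

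*Proof:* An extension $G$ on $\mathbb R^m$ gives the extension $PG$ on the plane, where $P$ is the orthogonal projection. An extension $G$ on the plane gives $GP$ on $\mathbb R^m$. So it suffices to prove (1) for $m=2$. Define

$$c(\tau)=e^{i\tau}(\cosh\tau+i\sinh\tau),\qquad k(\tau)=e^{i\tau}(\cosh\tau-i\sinh\tau).$$

Then

$$c'=2i\cosh\tau\,e^{i\tau},\qquad c''=-2k,\qquad k'=2\sinh\tau\,e^{i\tau},\qquad|c|^2=|k|^2=\cosh2\tau .$$

*Necessity.* Let $G$ be an extension, and put $G_\epsilon(z)=G(\epsilon z)/\epsilon$ for $\epsilon>0$. This map is monotone and $1$-Lipschitz, with $|G_\epsilon(z)|\le|z|$. We have

$$\langle e^{\pm it},b_\pm\rangle=0,\qquad\langle e^{\pm it},c(\pm t)\rangle=\cosh t.$$

Monotonicity of $G$ at the points $\epsilon c(\pm t)$ and $b_\pm$ therefore gives

$$\langle G_\epsilon(c(\pm t)),b_\pm\rangle\le-\beta\cosh t+\epsilon\cosh2t .$$

Also $\langle(G_\epsilon\circ c)',c'\rangle\ge0$ almost everywhere, and $c'(\pm t)=\pm2\cosh t\,b_\pm$. Integration by parts yields

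$$\begin{aligned}0&\le\int_{-t}^t\langle(G_\epsilon\circ c)',c'\rangle\,d\tau\\&=2\cosh t\sum_\pm\langle G_\epsilon(c(\pm t)),b_\pm\rangle+2\int_{-t}^t\langle G_\epsilon(c),k\rangle\,d\tau\\&\le-4\beta\cosh^2t+O(\epsilon)+2\sinh2t .\end{aligned}$$

Letting $\epsilon\to0$, we obtain $\beta\le\tanh t$.

*Sufficiency.* By scaling the values, we may assume $\beta=\tanh t$. Let $A_\tau$ be the real-linear map whose matrix in the basis $(e^{i\tau},ie^{i\tau})$ is

$$\begin{pmatrix}1-h^2&h\\-h&0\end{pmatrix},\qquad h=\tanh\tau .$$

It is monotone and has singular values $1$ and $h^2$. Direct substitution gives

$$A_\tau c(\tau)=k(\tau),\qquad A_\tau c'(\tau)=k'(\tau),\qquad A_{\pm t}b_\pm=\beta e^{\pm it}.$$

The argument of $c(\tau)$ is $\tau+\arctan\tanh\tau$, which is strictly increasing. So the rays through $b_-$, $c(-t)$, $c(t)$ and $b_+$ occur in counterclockwise order. Define $G$ on the four resulting sectors.

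- From $b_-$ to $c(-t)$, put $G=A_{-t}$.
- From $c(-t)$ to $c(t)$, put $G(rc(\tau))=rk(\tau)$ for $r\ge0$. Since $c$ and $c'$ are independent, the derivative of $G$ here is $A_\tau$.
- From $c(t)$ to $b_+$, put $G=A_t$.
- For $\pi/2+t\le\varphi\le3\pi/2-t$, put $G(re^{i\varphi})=i\psi(\varphi)re^{i\varphi}$, where $\psi(\varphi)=\tanh\big(P_{[-t,t]}(\varphi-\pi)\big)$.

In the last sector, the derivative in the basis $(e^{i\varphi},ie^{i\varphi})$ is

$$\begin{pmatrix}0&-\psi\\\psi&\psi'\end{pmatrix},\qquad\psi'\in\{0,1-\psi^2\}.$$

It is again monotone, with norm at most $1$. Because $t\le\pi/4$, the values of $\psi$ at the two ends of this sector are $-\beta$ and $\beta$. Hence the four definitions agree on their common rays and satisfy (15). Integrating the derivative along segments shows that $G$ is monotone and $1$-Lipschitz. This proves (1).

For (2), note that the data (15) depend semialgebraically on $\sin t$ and $\beta$. If the set in (2) were semialgebraic, part (1) and the Tarski–Seidenberg theorem would make the function $\sin t\mapsto\tanh t$ semialgebraic on an interval. There would then be a nonzero polynomial $Q$ with $Q(\sin t,\tanh t)=0$ on that interval [20].

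By analyticity, this identity would hold for all real $t$. For each $t$, the polynomial $Q(\sin t,\cdot)$ would have the infinitely many roots $\tanh(t+2\pi j)$, $j\in\mathbb Z$. Thus $Q=0$, a contradiction. ■

*Remark 3:* Projections of semialgebraic sets are semialgebraic, and Gram matrices depend polynomially on the data. So no finite system of polynomial or linear matrix inequalities in the data or their Gram matrix is an exact interpolation condition for this class. This remains true if finitely many auxiliary variables are allowed. It does not prevent a relaxation from giving the exact worst case for a particular algorithm.

## V. Conclusions

A monotone operator on a closed convex subset of $\mathbb R^m$ has a monotone Lipschitz extension exactly when (3) holds with a finite constant. The global hypothesis common in the analysis of inertial methods is therefore equivalent to a condition on feasible points alone. For $m\ge2$ and a proper feasible set with interior, it is strictly stronger than monotonicity and Lipschitz continuity on that set. For finite data in dimension at least two, exact algebraic interpolation conditions do not exist.

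We have not determined whether the factor $\sqrt m$ in Theorem 3.2 is necessary. In infinite dimensions our extension satisfies only the weaker estimate (7). A comparable criterion for fully Lipschitz extension from nonconvex sets also remains open.
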